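# Learning in Pessiland by Counting Secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (FOCS 2023) proved that infinitely-often one-way functions fail to exist exactly when adaptively changing distributions can be learned universally, and exactly when distributional learning and agnostic learning are feasible. Their learners work for every secret, in time exponential in its computational depth.

We give a short proof of this theorem, including its worst-case form and its sample bounds. The main step is to count the *secrets* on which an inverter performs badly. There are few of them and they can be listed, so they are all computationally deep. This removes the need for worst-case universal extrapolation, the slow growth law, symmetry of information, and a separate framework for agnostic learning. The construction of the learners cites only Yao's amplification theorem and the Azuma–Hoeffding inequality. For $s$-bit secrets, the proof also lowers the sample complexity of distributional and agnostic learning to $O((s+\log\delta^{-1})\epsilon^{-2})$.

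## 1 Introduction

We do not know whether the average-case hardness of NP yields a one-way function. Impagliazzo [Imp95] named the world in which it does not *Pessiland*. Every algorithm found for that world identifies another problem whose hardness would suffice for cryptography.

Learning supplies many such algorithms. Naor and Rothblum [NR06] studied *adaptively changing distributions* (ACDs), in which a machine starts from a secret state and repeatedly emits a sample and updates the state. They showed that, without one-way functions, an observer who knows the machine can learn to imitate its next sample. Hirahara and Nanashima [HN23] removed the need to know the machine, reduced the number of samples, and treated agnostic learning as well. Their guarantees hold for each individual secret of small computational depth, which is stronger than holding for a random secret.

Their proof first builds an extrapolator for all computationally shallow strings. It then shows that a shallow secret usually produces a shallow stream, and develops two frameworks for turning extrapolation into learning. They remark that it is unclear whether the average-case to worst-case argument of Antunes and Fortnow [AF09] applies directly to their learning theorem [HN23, Section 2.2 and footnote 11]. This suggests the following question.

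> *Can one pass directly from most secrets to all shallow secrets without using more samples?*

We show that one can, and that doing so shortens the whole proof.

## 2 Our Results

We prove the main learning theorem of [HN23]. It is stated formally there as Theorems 9.7 and 10.6, and informally as Theorems 2.1, 2.3, 2.4, 2.8 and 2.9.

**Theorem 2.1** (informal; see Theorem 8.2). *The non-existence of infinitely-often one-way functions is equivalent to the feasibility of each task below. This holds both on average over an unknown samplable distribution of $s$-bit secrets, and in the worst case with time exponential in the computational depth of the secret. For accuracy $\epsilon$ and confidence $1-\delta$, the following numbers of samples suffice.*

| Task | [HN23] | This paper |
|---|---|---|
| Learning an unknown ACD at a uniformly random stage | $O(s\epsilon^{-2}\delta^{-1})$ | $O(s\epsilon^{-2}\delta^{-1})$ |
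| Distributional learning | $O(s\epsilon^{-2}\delta^{-1})$ | $O((s+\log\delta^{-1})\epsilon^{-2})$ |
| Agnostic learning of all functions | $O(s\epsilon^{-2}\log\delta^{-1})$ | $O((s+\log\delta^{-1})\epsilon^{-2})$ |

## 3 Proof Techniques

The predictor draws a random explanation of what it has seen, consisting of a machine, a secret and coin tosses. It then runs that explanation for one more step. It makes two kinds of error.

The *statistical* error arises because the explanation need not be the true one. If the prior gives every $s$-bit secret weight about $2^{-s}$, this error sums to $O(s)$ over the stream, for every secret. It alone determines the sample complexity.

The *computational* error arises because explanations are drawn with an imperfect inverter. It is small only on average over the prior. However, it can be reduced by spending time, with no further samples.

We apply the counting argument to the computational error alone. Half of the prior is placed on the time-bounded universal distribution. The secrets with noticeable computational error then form a computable set of tiny universal probability, and every member of such a set is deep. Applying the same argument to the learner's total failure probability would force $\delta$ to be exponentially small in the depth, which would ruin the sample bound.

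The resulting changes to the proof are as follows.

| Step in [HN23] | Replacement |
|---|---|
| Distributional inversion (Theorem 8.2, cited) | Proved here, Lemma 7.2 |
| KL bound for the universal distribution (Lemma 9.2) | A Hellinger bound, Lemma 7.3 |
| Extrapolation of all shallow strings (Lemma 8.3, Theorem 8.1) | One count of secrets, Lemma 7.4 |
| Slow growth, symmetry of information, shallowness of streams (Theorem 6.13, Lemma 6.15) | Not needed |
| Two frameworks for cheating learners (Theorem 9.1, Lemma 10.3, Theorem 10.2) | Not needed |
| Confidence boosting for agnostic learning | Not needed |

## 4 Discussion

The three lemmas of Section 7 are known in substance. Our contribution is the way they are combined in Section 7.4, and the resulting derivation of every learner from one bound. We prove all three lemmas, although [HN23] takes the first from the literature.

The running time remains exponential in computational depth. We do not revisit the meta-complexity results, the Bloom filter application, or the sample lower bound of [HN23].

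## 5 Related Work

Prediction by a mixture of all short programs is due to Solomonoff [Sol64]. Impagliazzo and Levin [IL90] proposed implementing it with an inverter, and prediction from a random consistent preimage is used in [NR06; HN23].

Lemma 7.2 is the theorem of Impagliazzo and Luby [IL89]. Our proof of it is an isolation argument in the style of [VV86], with the hash placed on the seed as in [IL90]. Lemma 7.3 and its proof are due to Hutter and Muchnik [HM07, Lemma 4], who build on Vovk [Vov87]. Lemma 7.4 is the argument of [AF09], which [HN23, Lemma 8.3] applies to observed strings.

In Section 8 we use the standard online-to-batch conversion [CCG04] and plug-in classifier [DGL96]. We also reprove that sampled strings are shallow [AFMV06; HN23, Lemma 6.14]. The converse direction follows [Val84; KMRRSS94], as it does in [HN23].

Several later papers cover parts of the theorem. Hiroka, Hsieh and Morimae [HHM25] give a simpler proof for average-case distribution learning and obtain a proper learner. Hiroka, Hsieh and Shirakawa [HHS26] analyze a mixture over programs by the KL chain rule in a quantum setting. The survey of Goldberg, Nanashima and Oliveira [GNO26, Section 4.2] sketches how extrapolation yields distribution learning and then agnostic learning, up to polynomial changes in the parameters. Hirahara and Nanashima [HN25] dispense with depth under a stronger assumption about time-bounded Kolmogorov complexity. We know of no proof other than that of [HN23] for the full statement with computational depth.

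**Organization of this paper.** Section 6 fixes notation and states the cited results. Section 7 constructs the predictor, and Section 8 derives the main theorem from it.

## 6 Preliminaries

We write $\log$ for $\log_2$. The parameters $\epsilon,\delta,\eta,\theta$ are reciprocals of positive integers. Integer parameters of polynomial-time algorithms are given in unary. For a randomized algorithm $A$, we write $A(x)$ for its output distribution. For a tuple $x$, we write $x_{<i}=(x_1,\dots,x_{i-1})$.

Let $\mathrm{TV}$ denote total variation distance, and let
$$H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}=\tfrac12\sum_y\Big(\sqrt{P(y)}-\sqrt{Q(y)}\Big)^2$$
be the squared Hellinger distance. Termwise comparison and the Cauchy–Schwarz inequality give
$$H^2\le \mathrm{TV},\qquad \mathrm{TV}^2\le 2H^2,\qquad H^2(P,R)\le 2H^2(P,Q)+2H^2(Q,R).\tag{1}$$
The Azuma–Hoeffding inequality [Azu67] states that martingale differences $X_1,\dots,X_m\in[-1,1]$ satisfy $\Pr[\sum_iX_i>\epsilon m]\le e^{-\epsilon^2m/2}$.

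### 6.1 One-Way Functions

A polynomial-time computable family $\{f_n\}$ is an *infinitely-often one-way function* (ioOWF) if no randomized polynomial-time algorithm inverts $f_n$ on a uniform input with probability $1/\mathsf{poly}(n)$ for all large $n$.

**Fact 6.1** ([Yao82]; see [Gol01, Section 2.3]). *Suppose there is no ioOWF. Let $\{f_u\}$ be a polynomial-time computable family indexed by tuples $u$ of integers. Then some randomized polynomial-time algorithm, given any $u$ and $\theta^{-1}$, finds a preimage of $f_u(r)$ with probability at least $1-\theta$ over a uniform $r$ and its own coins.*

Yao's reduction works one index at a time and gives failure probability at most $1/N$ at every large index $N$. To obtain the form above, index the family by $N=\langle u,\theta^{-1}\rangle\ge\theta^{-1}$ and use exhaustive search for the finitely many small $N$.

The next fact is used only for the converse direction.

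**Fact 6.2** ([GGM86; HILL99]). *If an ioOWF exists, there is a polynomial-time computable family $F_k\colon\{0,1\}^n\to\{0,1\}$, with keys $k$ of length $\mathsf{poly}(n)$, with the following property. No randomized polynomial-time oracle algorithm distinguishes $F_k$, for uniform $k$, from a random function with advantage $1/\mathsf{poly}(n)$ for all large $n$.*

### 6.2 Computational Depth

Fix an efficient universal machine $U$, and let $U^\tau$ denote its output after $\tau$ steps. Following [HN23], put
$$\mathrm K(z)=\min\{|p|:U(p)=z\},\qquad \mathrm Q^\tau(z)=\Pr_{r\sim\{0,1\}^\tau}[U^\tau(r)=z],$$
$$\mathrm{cd}^\tau(z)=-\log \mathrm Q^\tau(z)-\mathrm K(z).$$
The depth $\mathrm{cd}^\tau(z)$ is infinite when $\mathrm Q^\tau(z)=0$. We use universality in two ways.

- **(U1)** For each partial computable $\psi$, we have $\mathrm K(\psi(p))\le|p|+O(\log(|p|+2))$.
- **(U2)** There is a constant $c$ such that every $t'(n)$-time samplable family $\{\mathcal G_n\}$ satisfies $\mathrm Q^\tau\ge n^{-c}\mathcal G_n$ pointwise, for $\tau=(n+t'(n))^c$ and all large $n$.

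Property (U2) holds because a random input begins with the code of the sampler and the binary representation of $n$ with probability at least $n^{-c}$.

## 7 Inductive Inference from a Shallow Secret

A *source* is a string $D$, read as the code of a randomized machine that on input $(1^n,z)$ prints a sequence of delimited binary strings, called *blocks*. Given $n,m,T$, let $P_{D,z}$ be the distribution of the first $m$ blocks completed within $T$ steps. Missing blocks count as empty.

**Theorem 7.1.** *Suppose there is no ioOWF. There is a randomized algorithm $A$ that takes parameters $v=(n,m,T,s,d,\tau,\alpha,\delta^{-1})$ and runs in time polynomial in*
$$N=n+m+T+s+2^d+\tau+2^\alpha+\delta^{-1},$$
*with the following property. Let $|D|\le d$, $|z|\le s$ and $\mathrm{cd}^\tau(z)\le\alpha$. Put $P=P_{D,z}$, $B=s+d+6$, and*
$$\Lambda(x)=\sum_{i=1}^m H^2\big(P(\cdot\mid x_{<i}),\,A(x_{<i})\big),$$
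*where $P(\cdot\mid x_{<i})$ is the conditional distribution of the $i$-th block. Then, for $x\sim P$,*

- *(a) $\mathbb E[\Lambda]\le B$, and*
- *(b) $\Lambda\le B+2\log\delta^{-1}$ with probability at least $1-\delta$.*

We first prove three lemmas, which are independent of one another.

### 7.1 Drawing a Random Preimage

**Lemma 7.2.** *Suppose there is no ioOWF, and let $f_u\colon\{0,1\}^{\ell(u)}\to\{0,1\}^*$ be a polynomial-time computable family. There is a randomized polynomial-time algorithm $\mathsf{Samp}$ that, given any $u$ and $\eta^{-1}$, satisfies*
$$\mathop{\mathbb E}_{y}\Big[\mathrm{TV}\big(\mathsf{Samp}(y),\ \mathrm{Unif}(f_u^{-1}(y))\big)\Big]\le\eta,$$
*where $y=f_u(r)$ for a uniform $r$.*

*Proof.* We omit $u$. Put $\gamma=\eta/3$, $R=3/\gamma^2$ and $\theta=\gamma/((\ell+1)R)$. For $0\le k\le\ell$, define
$$g_k(\varphi,a)=(\varphi,f(\varphi(a))),$$
where $a\in\mathbb F_2^k$ and $\varphi\colon\mathbb F_2^k\to\mathbb F_2^\ell$ is affine. By Fact 6.1, some algorithm $I$ inverts every $g_k$ with failure probability at most $\theta$.

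A *trial at level $k$* picks a uniform $\varphi$ and runs $I(\varphi,y)$. If $I$ returns a preimage $(\varphi,a)$, the trial succeeds with value $\varphi(a)$. The algorithm $\mathsf{Samp}(y)$ makes $R$ independent trials at each of the levels $0,1,\dots,\ell$, in this order. It outputs the value of the first successful trial, or $0^\ell$ if there is none.

Let $S_y=f^{-1}(y)$ and $p_y=|S_y|/2^\ell$. Call level $k$ *low* for $y$ if $(2^k-1)p_y\le\gamma$. Level $0$ is low, and every low level has $2^kp_y\le1$. The highest low level has $2^kp_y\ge\gamma/2$, since either $k=\ell$ or level $k+1$ is not low.

*Failures of the inverter.* Say that a trial *misses* if it fails although the image of $\varphi$ meets $S_y$. Let $\mu_k(y)$ be the probability of a miss at level $k$. When the image of $\varphi$ meets $S_y$, a uniform $a$ gives $f(\varphi(a))=y$ with probability at least $2^{-k}$. Hence
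$$\theta\ \ge\ \sum_y2^{-k}\mu_k(y)\ \ge\sum_{y:\ k\text{ is low for }y}p_y\,\mu_k(y).$$
So, for a random $y$, some low trial misses with probability at most $(\ell+1)R\theta=\gamma$. At a cost of $\gamma$ in expected distance, we may therefore replace each low miss by a success whose value is the first point of $S_y$ in the image of $\varphi$.

*Uniformity.* Fix $y$. The $2^k$ values of $\varphi$ are uniform and pairwise independent. By inclusion–exclusion, a low trial now succeeds with probability at least
$$2^kp_y-\tbinom{2^k}{2}p_y^2\ \ge\ (1-\gamma)2^kp_y.$$
It returns any particular $r\in S_y$ with probability at most $2^{k-\ell}=2^kp_y/|S_y|$. Thus the distribution $\pi$ of its value, conditioned on success, satisfies $\pi(r)-1/|S_y|\le\gamma\pi(r)$. It follows that $\pi$ is $\gamma$-close to uniform. Since the trials are independent, the output is also $\gamma$-close to uniform, conditioned on some low trial succeeding.

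A trial at the highest low level succeeds with probability at least $(1-\gamma)\gamma/2\ge\gamma/3$. So all low trials fail with probability at most $(1-\gamma/3)^R\le e^{-1/\gamma}\le\gamma$. The three errors add up to $\eta$. $\square$

### 7.2 Predicting with a Mixture

**Lemma 7.3.** *Let $P$ and $M$ be finitely supported distributions on $m$-tuples, with $M\ge wP$ pointwise for some $w>0$. Put $\Lambda_0(x)=\sum_iH^2(P(\cdot\mid x_{<i}),M(\cdot\mid x_{<i}))$. Then $\mathbb E_{x\sim P}[e^{\Lambda_0(x)}]\le w^{-1/2}$.*

*Proof.* Let $\rho_i=\sum_y\sqrt{P(y\mid x_{<i})M(y\mid x_{<i})}$. Generate a tuple by choosing each $x_i$ in turn with probability $\sqrt{P(x_i\mid x_{<i})M(x_i\mid x_{<i})}/\rho_i$. This defines a distribution on the support of $P$. Since $1/\rho\ge e^{1-\rho}$ and $\Lambda_0=\sum_i(1-\rho_i)$, its total mass satisfies
$$1=\sum_{x\in\operatorname{supp}P}\frac{\sqrt{P(x)M(x)}}{\rho_1\cdots\rho_m}\ \ge\ \sqrt w\sum_xP(x)\,e^{\Lambda_0(x)}.\qquad\square$$

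### 7.3 Counting Deep Strings

**Lemma 7.4.** *Suppose an algorithm, given a string $u$, lists a finite set $E_u$ and halts. Then, for every $\tau\ge1$ and every $z\in E_u$,*
$$\mathrm{cd}^\tau(z)\ \ge\ -\log \mathrm Q^\tau(E_u)-O(|u|+\log 2\tau).$$
*The hidden constant depends only on the algorithm and on $U$.*

*Proof.* We may assume $\mathrm Q^\tau(z)>0$. Sort $E_u$ by decreasing $\mathrm Q^\tau$, breaking ties lexicographically, and let $k$ be the rank of $z$. Then $k\,\mathrm Q^\tau(z)\le \mathrm Q^\tau(E_u)$, and in particular $k\le2^\tau$. The triple $(u,\tau,k)$ determines $z$ computably. So (U1) gives
$$\mathrm K(z)\le\log k+O(|u|+\log2\tau)\le\log \mathrm Q^\tau(E_u)-\log \mathrm Q^\tau(z)+O(|u|+\log2\tau).\qquad\square$$

### 7.4 Proof of Theorem 7.1

*The predictor.* To pick a *random string of length at most $k$*, toss $k+1$ coins and delete the last $1$ and everything after it. If there is no $1$, take the empty string. Each string of length at most $k$ has probability at least $2^{-k-1}$.

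Let $M$ be the output distribution of the following experiment.

1. Pick a random string $D$ of length at most $d$.
2. With probability $1/2$, pick a random string $z$ of length at most $s$. Otherwise, pick $z\sim \mathrm Q^\tau$.
3. Output $x\sim P_{D,z}$.

Write $X(r)$ for the output on coins $r$. It is computable in time $\mathsf{poly}(N)$.

For an integer $j\ge1$ to be chosen below, put $\eta=2^{-j-d-3}\delta/m$. On input $x_{<i}$, the algorithm $A$ applies Lemma 7.2 with accuracy $\eta$ to the family $f_{v,i}(r)=X(r)_{<i}$. It obtains a string $r$ and outputs $X(r)_i$. An exactly uniform preimage would yield the distribution $M(\cdot\mid x_{<i})$. Hence
$$\mathrm{err}(x):=\sum_{i=1}^m\mathrm{TV}\big(M(\cdot\mid x_{<i}),A(x_{<i})\big)\quad\text{satisfies}\quad\mathop{\mathbb E}_{x\sim M}[\mathrm{err}(x)]\le m\eta.$$

*Bad secrets are deep.* Call $z\in\{0,1\}^{\le s}$ *bad* if $\mathbb E_{x\sim P_{D,z}}[\mathrm{err}(x)]>\delta/2$ for some $D$ with $|D|\le d$. Let $E$ be the set of bad secrets. The experiment picks each pair $(D,z)$ with probability at least $2^{-d-2}\mathrm Q^\tau(z)$. Therefore
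$$m\eta\ \ge\ 2^{-d-2}\,\mathrm Q^\tau(E)\cdot\delta/2,\qquad\text{that is,}\qquad \mathrm Q^\tau(E)\le2^{-j}.$$

One fixed algorithm lists $E$ from $(v,j)$, by running through all coin tosses of the experiment and of $A$. In binary, $(v,j)$ has length $O(\log(Nj))$. By Lemma 7.4, every bad $z$ satisfies
$$\mathrm{cd}^\tau(z)\ge j-c_1\log(Nj),$$
where $c_1$ depends on neither $v$ nor $j$. Choose $j=C\lceil\log N\rceil$ for a large enough constant $C$. Then the right-hand side exceeds $\log N\ge\alpha$, so no secret of depth at most $\alpha$ is bad. Moreover $\eta^{-1}\le\mathsf{poly}(N)$, so $A$ runs in time $\mathsf{poly}(N)$.

*Adding the two errors.* Fix $D$ and $z$ as in the theorem. We have just shown that $\mathbb E_P[\mathrm{err}]\le\delta/2$. The first branch of step 2 gives $M\ge2^{-(s+d+3)}P$, so Lemma 7.3 gives $\mathbb E_P[e^{\Lambda_0}]\le2^{(s+d+3)/2}$. By (1),
$$\Lambda\le2\Lambda_0+2\,\mathrm{err}.$$
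Jensen's inequality now yields $\mathbb E[\Lambda]\le(s+d+3)\ln2+\delta\le B$, which is (a).

By Markov's inequality, each of the bounds $e^{\Lambda_0}\le2^{(s+d+3)/2}\cdot2/\delta$ and $\mathrm{err}\le1$ fails with probability at most $\delta/2$. When both hold,
$$\Lambda\le(s+d+5)\ln2+2\ln\delta^{-1}+2\le B+2\log\delta^{-1},$$
which is (b). $\square$

## 8 Learning in Pessiland

### 8.1 Definitions of Learning Models

We use the models of [HN23, Sections 9.2.1 and 10.2]. Each has a size parameter $n$, a time bound $t=t(n)$, and a secret $z$ of length at most $s=s(n)\ge1$.

- **Learning ACDs.** An unknown randomized machine maps $(1^n,\text{state})$ to a sample and a new state, within $t$ steps. Its initial state is $z$. The learner observes $x_1,\dots,x_{i-1}$ for a stage $i$ of its choice. It succeeds if it outputs a sampling circuit that is $\epsilon$-close in $\mathrm{TV}$ to the distribution of $x_i$ given $z$ and $x_{<i}$.
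- **Distributional learning.** The learner receives independent samples from the distribution $S$ of $U^t(z,r)\in\{0,1\}^n$, where $r\sim\{0,1\}^t$. It succeeds if it outputs a sampling circuit that is $\epsilon$-close to $S$.
- **Agnostic learning.** The distribution $S$ is defined in the same way, but over pairs $(x,y)\in\{0,1\}^n\times\{0,1\}^{b}$ with $b=b(n)$. The learner succeeds if it outputs a circuit $h$ with
$$\Pr_S[h(x)\ne y]\le\min_f\Pr_S[f(x)\ne y]+\epsilon,$$
where $f$ ranges over all functions.

For ACDs we assume $s(n)\to\infty$. This loses nothing, because $s$ is only an upper bound. Replacing $s$ by $s+n$ gives the sample bound exactly as it is stated in [HN23, Theorem 9.7].

**Definition 8.1.** A task is *learnable on shallow secrets* if one polynomial-time learner, given $n,s,t,b,\tau,2^\alpha,\epsilon^{-1},\delta^{-1}$ in unary, succeeds with probability at least $1-\delta$ for every secret $z$ with $\mathrm{cd}^\tau(z)\le\alpha$.

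It is *learnable on average* if, for all polynomials $s,t,b,t'$, some learner runs in time $\mathsf{poly}(n,\epsilon^{-1},\delta^{-1})$ and satisfies the following. For every $t'(n)$-time samplable family $\{\mathcal G_n\}$ of distributions on secrets, it succeeds with probability at least $1-\delta$ when $z\sim\mathcal G_n$.

Both guarantees are required for all large $n$. The threshold may depend on the unknown machine, on $\mathcal G$ and on the function $s$, but not on $z$, $\epsilon$ or $\delta$.

### 8.2 Main Result

**Theorem 8.2.** *For each of the three tasks, the following are equivalent.*

1. *There is no ioOWF.*
2. *The task is learnable on shallow secrets.*
3. *The task is learnable on average.*

*In Items 2 and 3, ACDs can be learned with $m=O(s\epsilon^{-2}\delta^{-1})$ samples at a uniformly random stage $i\in\{1,\dots,m\}$. For the other two tasks, $O((s+\log\delta^{-1})\epsilon^{-2})$ samples suffice.*

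*Proof.* Constant factors in $\epsilon$ and $\delta$ can be absorbed by rescaling. We round each sample size $m$ up to a power of two, so that a uniform stage can be drawn exactly. Whenever we apply Theorem 7.1, we take $T$ to be a fixed polynomial in $m,n,s,t,b$ that lets the source print all its blocks.

**Item 1 ⇒ Item 2 for ACDs.** Iterating the unknown machine from state $z$ defines a source $D$ of constant length. Put $d=\min\{s,\lceil\log n\rceil\}$. Then $2^d\le2n$ and $B=O(s)$, and $|D|\le d$ for all large $n$.

Take $m=2B\epsilon^{-2}\delta^{-1}$. The learner picks a uniform $i\le m$, observes $x_{<i}$, and outputs a circuit that samples $A(x_{<i})$. By (1), Markov's inequality and Theorem 7.1(a),
$$\Pr_{i,x}\Big[\mathrm{TV}\big(P(\cdot\mid x_{<i}),A(x_{<i})\big)>\epsilon\Big]\le\frac{2\,\mathbb E[\Lambda]}{m\epsilon^2}\le\delta.$$

**Item 1 ⇒ Item 2 for distributional learning.** One fixed source, on input $(1^{\langle n,t\rangle},z)$, prints independent samples from $S$. So we may take $d=O(1)$, and $P(\cdot\mid x_{<i})=S$ for every $i$. Take
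$$m=2(B+2\log\delta^{-1})\,\epsilon^{-2}.\tag{2}$$
The learner draws $x_1,\dots,x_m$ and outputs the sampler that picks a uniform $i$ and runs $A(x_{<i})$. By convexity, Cauchy–Schwarz and (1), its distance from $S$ is at most
$$\frac1m\sum_i\mathrm{TV}(S,A(x_{<i}))\le\sqrt{2\Lambda/m}.$$
By Theorem 7.1(b), this is at most $\epsilon$ with probability at least $1-\delta$.

**Item 1 ⇒ Item 2 for agnostic learning.** Keep $m$ as in (2). Use the fixed source that, on input $(1^{\langle n,t,b\rangle},z)$, prints $m$ independent samples from $S$ as $2m$ blocks $x_1,y_1,\dots,x_m,y_m$. The learner draws such a sample. Define
$$A_i(x)=A(x_1,y_1,\dots,x_{i-1},y_{i-1},x),\qquad\Delta_i(x)=\mathrm{TV}\big(S(\cdot\mid x),A_i(x)\big).$$
As before, $\frac1m\sum_i\Delta_i(x_i)\le\sqrt{2\Lambda/m}\le\epsilon$ except with probability $\delta$.

Let $x$ denote a fresh example from $S$. The function $\Delta_i$ depends only on the first $i-1$ samples, so the quantities $\mathbb E_x[\Delta_i(x)]-\Delta_i(x_i)$ are martingale differences in $[-1,1]$. Their average exceeds $\epsilon$ with probability at most $e^{-\epsilon^2m/2}\le\delta$. Let $\bar A(x)$ run $A_i(x)$ for a uniform $i$, and put $\Delta(x)=\mathrm{TV}(S(\cdot\mid x),\bar A(x))$. By convexity, except with probability $2\delta$,
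$$\mathbb E_x[\Delta(x)]\le2\epsilon.$$

The learner now fixes $q=\lceil2(n+b+1+\log\delta^{-1})\epsilon^{-2}\rceil$ independent coin sequences for $\bar A$. Its hypothesis $h(x)$ runs $\bar A(x)$ on each sequence and returns a most frequent label in $\{0,1\}^b$. Apply Azuma–Hoeffding and a union bound over all $2^{n+b}$ pairs $(x,y)$. Except with probability $\delta$, the frequency of every label $y$ on every input $x$ is within $\epsilon$ of its probability under $\bar A(x)$. It is then within $\epsilon+\Delta(x)$ of $S(y\mid x)$, so
$$\max_yS(y\mid x)-S(h(x)\mid x)\le2\epsilon+2\Delta(x).$$
Averaging over $x$ shows that, with probability at least $1-3\delta$, the error of $h$ is within $6\epsilon$ of the optimum.

**Item 2 ⇒ Item 3.** Take $\tau$ as in (U2), and put $\alpha=\lceil\log(n^c(s+2)/\delta)\rceil$. If $\mathrm{cd}^\tau(z)>\alpha$, then
$$\mathcal G_n(z)\le n^c\,\mathrm Q^\tau(z)\le n^c\,2^{-\alpha-\mathrm K(z)}.$$
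We also have $\sum_{|z|\le s}2^{-\mathrm K(z)}\le s+2$. Indeed, each of the values $0,\dots,s$ of $\mathrm K$ contributes at most $1$, and all remaining strings together contribute at most $1$. Hence $\Pr_{z\sim\mathcal G_n}[\mathrm{cd}^\tau(z)>\alpha]\le\delta$.

The learner of Item 2 therefore succeeds with probability at least $1-2\delta$, using the same number of samples. It runs in polynomial time because $2^\alpha\le\mathsf{poly}(n,\delta^{-1})$.

**Item 3 ⇒ Item 1.** Suppose an ioOWF exists, and take $F$ from Fact 6.2. Consider the samples $(x,F_k(x))$ for uniform $x\in\{0,1\}^n$. They are produced by an ACD whose state is always $k$, and also by a program of polynomial length that contains $k$. For uniform $k$, either secret is samplable in polynomial time.

Given an oracle $O$, run the learner on samples $(x,O(x))$, with $\epsilon=1/10$ and $\delta=1/5$. Use size parameter $n+1$ for the first two tasks. From the hypothesis $h$, form a pair $(x,y)$. For the first two tasks, sample the pair from $h$. For agnostic learning, take a uniform $x$ and $y=h(x)$. Accept if $x$ has not been queried and $y=O(x)$.

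For a random function $O$, this test accepts with probability at most $1/2$. For $O=F_k$ and all large $n$, it accepts with probability at least
$$\tfrac45\big(\tfrac9{10}-\mathsf{poly}(n)\,2^{-n}\big)>\tfrac23.$$
This contradicts Fact 6.2. $\square$

### 8.3 Other Forms of the Theorem

**Logarithmic depth.** Items 2 and 4 of [HN23, Theorem 9.7] restrict our Item 2 to polynomial parameters and $\alpha=O(\log n)$. They are equivalent to the other items, because the converse uses only a constant $\delta$, for which the $\alpha$ chosen above is $O(\log n)$.

**Concept classes and weak learning.** Our agnostic learner competes with all functions, and hence with any concept class. The converse needs only that the class contains the functions $F_k$. In particular, the learner weakly learns $\mathsf{P/poly}$ on average under the uniform distribution. Conversely, a weak learner with membership queries contradicts Fact 6.2: estimate the agreement of its hypothesis with the oracle on polynomially many fresh points. This gives the remaining item of [HN23, Theorem 2.4]. As in [HN23], the agnostic hypothesis is specified by the $m(n+b)$ sample bits, together with the parameters and coins that do not depend on the data.

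**Cheating learners.** The sample bounds of the two frameworks in [HN23, Theorems 9.1 and 10.2] also follow from Theorem 7.1(a). Let a source print $x_1,y_1,\dots,x_m,y_m$. Let $P_i$ and $A_i$ be the true and predicted distributions of $y_i$ given all earlier blocks, where an invalid prediction is replaced by a fixed label. For a uniform $i$, we have $\mathbb E[H^2(P_i,A_i)]\le B/m$.

Suppose an algorithm draws $q$ samples from $P_i$. Since
$$H^2(P_i^{\otimes q},A_i^{\otimes q})=1-\big(1-H^2(P_i,A_i)\big)^q\le qH^2(P_i,A_i),$$
answering it from $A_i$ changes its output distribution by more than $\lambda$ with probability at most $2qB/(m\lambda^2)$. So $m=O(Bq\lambda^{-2}\delta^{-1})$ suffices.

Suppose instead that, on every label distribution, the algorithm minimizes an expected $[0,C]$-valued loss to within $\beta$. When it is run on $A_i$, its excess loss under $P_i$ is at most $\beta+2C\cdot\mathrm{TV}(P_i,A_i)$. The second term has mean at most $2C\sqrt{2B/m}$. By Markov's inequality, $m=O(BC^2\epsilon^{-2}\delta^{-2})$ makes its average over $x_i$ at most $\epsilon$ with probability at least $1-\delta$.
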